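# Linear Stability of SAM without Freezing the Gradient Norm: Exact Criteria and Optimal Coherence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stability analysis describes which minima an optimizer can settle in. For Sharpness-Aware Minimization (SAM), Chang and Khanna (2025) gave sufficient conditions for divergence and convergence after replacing the gradient norm in the ascent step by a constant. We remove this simplification and close the gap between the two conditions. For arbitrary positive semidefinite per-example Hessians, the exact threshold for a constant normalizer also governs every history-dependent normalizer that stays on the corresponding side of that constant. For normalized SAM, this yields a critical gradient norm at which the drift of a single quadratic function changes sign. When the Hessians are irreducible, a weighted time average of the gradient norm converges to this value almost surely. We also determine the best divergence and convergence criteria in terms of data coherence, up to absolute constants. The divergence criterion contains a logarithmic factor caused by non-commuting Hessians, with sharp asymptotic constant $2/\pi$.

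## 1 Introduction

Overparameterized networks have many minima that fit the training data, and the optimizer decides which one is returned. One way to study this selection is to ask which minima are stable under the training dynamics (Wu et al., 2018). For stochastic gradient descent (SGD), the mean-square stability threshold is known exactly (Mulayoff and Michaeli, 2024). It can also be bounded through *coherence*, a measure of how well the per-example Hessians align (Dexter et al., 2024).

SAM (Foret et al., 2021) is harder to analyze, because its ascent step divides by the gradient norm. The update is therefore nonlinear even on a quadratic loss. Chang and Khanna (2025) freeze this norm at a constant $\alpha$ and prove divergence and convergence criteria for the resulting linear system. What does the frozen system say about the normalized algorithm? Which value of $\alpha$ is the relevant one? And how much can coherence reveal about the threshold?

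Stability for each fixed value of a parameter does not in general imply stability when the parameter varies. We show that for SAM it does. A matrix identity proves that a quadratic certificate for one normalizer remains a certificate for all normalizers on one side of it, even when the Hessians do not commute.

**Contributions.** We work with the loss and sampling model of Chang and Khanna.

- **Exact criteria without freezing.** We prove complementary divergence and convergence criteria for arbitrary history-dependent normalizers (Theorem 3.1).
- **A critical gradient norm.** Normalized SAM is pushed outward when its gradient norm is below a value $\alpha_*$ and inward when it is above. This value is the one that makes the frozen system marginally stable (Theorem 3.2).
- **Optimal coherence criterion for divergence.** We determine the largest stable sharpness at a given coherence within a factor of 25, including a logarithmic term that is absent for SGD (Theorem 3.3).
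- **Optimal coherence criterion for convergence.** We give an explicit criterion, optimal within a factor of 20, which also bounds the average gradient norm of normalized SAM (Theorem 3.4).

## 2 Background

**Dynamics near a minimum.** Place an interpolating minimum at the origin, with positive semidefinite (PSD) per-example Hessians $H_1,\dots,H_n$. Write
$$H=\frac1n\sum_i H_i\neq0,\qquad \lambda=\lambda_{\max}(H),\qquad L=\max_i\lambda_{\max}(H_i).$$
Every $H_i$ vanishes on $\ker H$, so that component of the iterate neither moves nor affects the rest. We restrict to the range of $H$ and assume $H\succ0$.

Let $1\le B<n$ and $\kappa=n/B-1$. At each step, each example enters the batch $\mathcal S_t$ independently with probability $B/n$, and $\hat H_t=\frac1B\sum_{i\in\mathcal S_t}H_i$. For a step size $\eta>0$ and radius $\rho>0$, *normalized SAM* is
$$w_{t+1}=w_t-\eta\hat H_t(w_t+\rho\theta_t),\qquad G_t=\|Hw_t\|,\quad \theta_t=Hw_t/G_t. \tag{1}$$
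If $G_t=0$, then $\theta_t$ is an arbitrary fixed unit vector. We also study
$$w_{t+1}=\Big(I-\eta\hat H_t\big(I+\tfrac{\rho}{\alpha_t}H\big)\Big)w_t. \tag{2}$$
The *normalizer* $\alpha_t\in(0,\infty]$ may depend in any way on the history before $\mathcal S_t$ is drawn. We write $\mathbb E_t$ for expectation given that history, and take $w_0$ deterministic. The choices $\alpha_t=\infty$, $\alpha_t=\alpha$ and $\alpha_t=G_t>0$ give SGD, the frozen system and (1), respectively.

**Definition 1 (Coherence; Dexter et al., 2024).** Let $S_{ij}=\sqrt{\operatorname{Tr}(H_iH_j)}$. The coherence of the family $\{H_i\}$ is $\sigma=\lambda_{\max}(S)/L\ge1$.

**Earlier criteria.** Let $\alpha_t\equiv\alpha$ and $c=\rho/\alpha$. Theorem 3.2 of Chang and Khanna states that (2) diverges in mean square if
$$\eta\lambda\,\big(1+c\lambda_{\min}(H)\big)\ge\sigma/\sqrt\kappa. \tag{3}$$
It gives convergence if the spectrum of $\eta H(I+cH)$ lies in $[\epsilon,2-\epsilon]$ and a sum over all length-$k$ Hessian products is $o(\epsilon^k)$. For integer $\sigma\le n$, their Theorem 3.3 constructs a stable family whenever $\eta\lambda(1+c\lambda)\le2\sigma/(\sigma+\kappa)$.

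**Stability threshold.** For $c\ge0$, put $P=I+cH$. On symmetric matrices, with the trace inner product, define
$$\mathcal D(X)=\mathbb E[\hat H_tX\hat H_t]=HXH+\frac{\kappa}{n^2}\sum_iH_iXH_i,\qquad \mathcal F_c(X)=HXP^{-1}+P^{-1}XH,$$
$$\frac1{\eta_c}=\max_{X\ne0}\frac{\langle X,\mathcal D(X)\rangle}{\langle X,\mathcal F_c(X)\rangle}. \tag{4}$$
In an eigenbasis of $H$, with eigenvalues $x_j$, the operator $\mathcal F_c$ multiplies $X_{jk}$ by $\frac{x_j}{1+cx_k}+\frac{x_k}{1+cx_j}>0$. Hence $\eta_c$ is continuous and strictly decreasing in $c$, and tends to $0$.

In the variable $P^{1/2}w$, the frozen system is SGD with Hessians $P^{1/2}H_iP^{1/2}$. Formula (4) is the threshold of Mulayoff and Michaeli (2024) for those Hessians, adapted to Bernoulli sampling. In particular, $\eta_0$ is the SGD threshold.

**Definition 2.** A *critical matrix* at $c$ is a nonzero $X\succeq0$ with $\mathcal F_c(X)=\eta_c\mathcal D(X)$. The family $\{H_i\}$ is *irreducible* if no proper nonzero subspace is invariant under every $H_i$.

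A critical matrix always exists, and it is positive definite if the family is irreducible (Lemma B.2).

## 3 Main Results

### 3.1 SAM with a varying normalizer

We first replace the assumption of a constant normalizer by a one-sided bound.

**Theorem 3.1 (Linear stability of SAM).** *Fix $\alpha\in(0,\infty]$ and let $c=\rho/\alpha$.*

1. ***Divergence criterion.*** *If $\eta>\eta_c$, there are $\delta>0$ and a nonzero $X\succeq0$ such that every process (2) with $\alpha_t\le\alpha$ for all $t$ satisfies*
$$\mathbb E\|w_t\|^2\ge(1+\delta)^t\,w_0^\top Xw_0 .$$
2. ***Convergence criterion.*** *If $\eta<\eta_c$, there are $C<\infty$ and $\delta\in(0,1)$ such that every process (2) with $\alpha_t\ge\alpha$ for all $t$ satisfies*
$$\mathbb E\|w_t\|^2\le C(1-\delta)^t\|w_0\|^2 .$$
*If $\eta=\eta_c$, the same bound holds with $\delta=0$.*

**Discussion.** The two parts cover every step size, and their constants do not depend on how the normalizers are chosen. The new content is the passage from constant to arbitrary $\alpha_t$. The strict form of (3) follows from part 1 by inserting one rank-one matrix into (4), as shown in Appendix B.4. Part 2 needs no separate hypothesis on the accumulated noise.

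Part 2 also covers nonlinear algorithms. For example, SAM with the regularized denominator $\alpha_t=G_t+\alpha$ converges exponentially from every initialization whenever $\eta<\eta_{\rho/\alpha}$.

### 3.2 Normalized SAM

We now turn to (1), where the normalizer can cross any fixed level. For $\eta<\eta_0$, define the *critical gradient norm* $\alpha_*\in(0,\infty)$ as the unique solution of
$$\eta_{\rho/\alpha_*}=\eta .$$

**Theorem 3.2 (Critical gradient norm).** *Consider normalized SAM (1).*

1. ***Threshold.*** *If $\eta<\eta_0$, then $\sup_t\mathbb E\|w_t\|^2<\infty$. If $\eta>\eta_0$, then $\mathbb E\|w_t\|^2$ grows exponentially for every $w_0$ outside a proper subspace. If $\eta=\eta_0$ and the family is irreducible, then $\mathbb E\|w_t\|^2\to\infty$.*
2. ***Drift.*** *Let $\eta<\eta_0$ and $c=\rho/\alpha_*$. Let $X$ be a critical matrix at $c$, and put $V(w)=w^\top Xw$. At every step,*
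$$\mathbb E_tV(w_{t+1})-V(w_t)=\omega_t\,(\alpha_*-G_t), \tag{5}$$
*where*
$$\omega_t=\eta c\;\theta_t^\top\big[G_t(XP^{-1}+P^{-1}X)+\rho\,\mathcal F_c(X)\big]\theta_t\ \ge\ 0.$$
3. ***Long-run average.*** *If moreover $X\succ0$, as holds for every irreducible family, then $\omega_t/(G_t+\rho\lambda)$ lies between two positive constants. For every $w_0$,*
$$\lim_{T\to\infty}\frac{\sum_{t<T}\omega_tG_t}{\sum_{t<T}\omega_t}=\alpha_*\qquad\text{almost surely.}$$

**Discussion.** Normalized SAM has the same divergence threshold as SGD. The stricter threshold of the frozen system appears instead as a gradient norm that does not vanish. In the averaged sense of part 3, the algorithm selects the value of $\alpha$ at which the frozen system is marginally stable.

Theorem 3.1 also controls how quickly this level is reached. Fix $\alpha>\alpha_*$. The process (2) with $\alpha_t=\max\{G_t,\alpha\}$ agrees with (1) until $G_t$ first falls below $\alpha$. Markov's inequality therefore gives, for every family,
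$$\Pr(G_0,\dots,G_t\ge\alpha)\le C\lambda^2\alpha^{-2}(1-\delta)^t\|w_0\|^2 .$$

The proofs of Theorems 3.1 and 3.2 apply to any i.i.d. PSD batch Hessians with mean $H$ and finitely many values, with irreducibility defined through those values. For full batches, $\alpha_*=\eta\rho\lambda^2/(2-\eta\lambda)$. This is the gradient norm on the two-point cycle of Bartlett et al. (2023), and $G_t=\alpha_*$ is the SAM edge of stability of Long and Bartlett (2024). Theorem 3.2 extends that edge to mini-batch noise with non-commuting Hessians.

### 3.3 Optimal coherence criteria

We next ask how well coherence locates the threshold. Define
$$\tau_c=\eta_c\,\lambda(1+c\lambda).$$
Theorem 3.1 gives divergence when the effective sharpness $\eta\lambda(1+c\lambda)$ exceeds $\tau_c$, and convergence when it is smaller. Bounds on $\tau_c$ thus apply to varying normalizers, and they also bound $\alpha_*$.

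**Theorem 3.3 (Coherence criterion for divergence).** *Let $m=\min\{\sigma,\,1+c\lambda\}$.*

1. *Every family satisfies*
$$\tau_c\le\overline\tau:=\min\Big\{2,\ \frac{\sigma^2(4+\ln m)}{\kappa}\Big\}.$$
*If the $H_i$ commute, then also $\tau_c\le2\sigma^2/\kappa$.*
2. *For all $n,B,\lambda,c$ and all real $\sigma\in[1,n]$, some family with these parameters and ranks at most one has $\tau_c\ge\overline\tau/25$.*
3. *Along any sequence of parameters with $m\to\infty$ and $\sigma^2\ln m/\kappa\to0$, the supremum over families satisfies*
$$\sup\tau_c=\Big(\frac2\pi+o(1)\Big)\frac{\sigma^2\ln m}{\kappa}.$$

**Discussion.** Criterion (3) sees the SAM radius only through the smallest eigenvalue of $H$, whereas Theorem 3.3 uses the largest. The ratio of the new bound on $\eta_c$ to the old one is at most
$$\frac{\sigma(4+\ln m)}{\sqrt\kappa}\cdot\frac{1+c\lambda_{\min}(H)}{1+c\lambda}.$$

One cannot simply replace $\lambda_{\min}(H)$ by $\lambda$ in (3), even at the cost of a constant. If $\kappa\asymp\sigma^2\ln m$ and $m\to\infty$, part 2 keeps $\tau_c$ bounded below while $\sigma/\sqrt\kappa\to0$.

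At $c=0$ the logarithm vanishes, and the upper bound follows from a rank-one test matrix in the SGD formula. For large $c$, the sharpest example can spread its direction over about $\ln m$ scales of the spectrum of $H$. SAM couples distant scales only weakly, which dilutes the noise from that example.

We now give the corresponding guarantee of stability.

**Theorem 3.4 (Coherence criterion for convergence).** *Suppose every $H_i$ has rank at most $r$.*

1. *We have*
$$\tau_c\ge\underline\tau:=\frac{2}{1+\kappa\min\{1,\ nr/\sigma^2\}}.$$
2. *If $\alpha<\infty$ and $\eta\lambda(1+\rho\lambda/\alpha)\le\underline\tau$, then normalized SAM satisfies, for all $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\,G_t\le\alpha+\frac{\|w_0\|^2}{2\eta\rho T}.$$
3. *For all $n,B,\lambda,c,r$ and all $\sigma\in[\sqrt r,\,n\sqrt r]$, some family with these parameters has $\tau_c\le20\,\underline\tau$.*

**Discussion.** Low coherence forces instability, but coherence improves the worst-case guarantee of stability only once it exceeds the order of $\sqrt{nr}$. Up to absolute constants, these parameters cannot decide stability between $\underline\tau$ and $\overline\tau$.

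### 3.4 Realization in models with rank-one Hessians

For a scalar-output network with squared loss at an interpolating solution, $H_i=a_ia_i^\top$ with $a_i=\nabla_wf_w(x_i)$. A subspace is invariant under $H_i$ exactly when it contains $a_i$ or is orthogonal to it. The family is therefore irreducible exactly when the graph on the nonzero $a_i$, with an edge wherever $S_{ij}>0$, is connected.

For an explicit example, split the data into groups of size $\sigma$. Let the gradients have equal length, be identical within groups, and be orthogonal across groups. The coherence is then $\sigma$, and
$$H=\lambda I,\qquad L=n\lambda/\sigma,\qquad \mathcal D(I)=\lambda^2(1+\kappa/\sigma)I.$$
The matrix $X=I$ attains the bound (9) below and is critical. For $\eta\lambda(1+\kappa/\sigma)<2$, Theorem 3.2 gives
$$\frac{\sum_{t<T}G_t(G_t+\rho\lambda)}{\sum_{t<T}(G_t+\rho\lambda)}\ \longrightarrow\ \frac{\eta\rho\lambda^2(1+\kappa/\sigma)}{2-\eta\lambda(1+\kappa/\sigma)}\qquad\text{almost surely.}$$
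At equal sharpness $\lambda$, this level is highest for the memorizing case $\sigma=1$.

**Conclusion.** Freezing the gradient norm is unnecessary in this model. One family of thresholds determines stability under varying normalizers and the long-run gradient level of normalized SAM. Coherence bounds these thresholds from both sides, with bounds that are optimal up to constants.

**Limitation.** As in Chang and Khanna, the loss is quadratic and the ascent direction uses the full gradient. Ascent directions computed from the current mini-batch are not covered. Theorem 3.2 identifies a weighted average and does not assert that $G_t$ concentrates. The constants 20 and 25 are not optimized.

## A Related Work

**Linear stability of SGD.** Wu et al. (2018) and Ma and Ying (2021) studied the moment recursions of linearized SGD. Mulayoff and Michaeli (2024) found the exact mean-square threshold and showed that it has a PSD extremizer. Lemma B.2 adapts these facts, and we include its proof for completeness. Cai et al. (2026) extend the exact threshold to momentum. Coherence is due to Dexter et al. (2024), whose analysis already implies the inequality $L\ge n\lambda/\sigma$ used below.

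**Linear stability of SAM.** Behdin et al. (2023), Shin et al. (2023) and Chang and Khanna (2025) analyze linear models in which the gradient norm is dropped or fixed. Deng and Pang (2026) derive a necessary sharpness bound for same-batch SAM from an approximation of its noise covariance and an assumed bound on the gradient norm.

**The effect of normalization.** Bartlett et al. (2023) describe full-batch SAM on quadratics. Long and Bartlett (2024) show that the full-batch loss decreases below their edge, and increases above it when the gradient is a top eigenvector. Dai et al. (2023) show that normalization stabilizes SAM. Si and Yun (2023) and Adly and Le (2026) study the residual error caused by a constant radius. To our knowledge, neither the uniformity in Theorem 3.1 nor the signed drift (5) was known for non-commuting mini-batch Hessians.

**Matrix inequalities.** Kwong (1989) proved that the matrix with entries $(f(s_j)+f(s_k))/(s_j+s_k)$, for $s_j>0$, is PSD whenever $f$ is positive and operator monotone. The positivity in Lemma B.1 is an instance of this, because $I+cH=f(H+cH^2)$ for $f(s)=(1+\sqrt{1+4cs})/2$. We give a direct proof.

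## B Proofs

### B.1 Identities and lemmas

Fix $c\ge0$. For symmetric $X$, write $V(w)=w^\top Xw$ and $N=XP^{-1}+P^{-1}X$. For $X\succeq0$ we have $\mathcal D(X)\succeq HXH\succeq0$.

**Lemma B.1 (Comparison of normalizers).** *Let $s\ge0$, $u=(I+sH)w$ and $g=Hw$. The drift $\Delta=\mathbb EV(w-\eta\hat Hu)-V(w)$ equals*
$$\Delta=\eta\,u^\top\big[\eta\mathcal D(X)-\mathcal F_c(X)\big]u+\eta(s-c)\,g^\top\big[N+s\mathcal F_c(X)\big]g. \tag{6}$$
*If $X\succeq0$ and $\mathcal F_c(X)\succeq0$, then $N\succeq0$. If in addition $X\succ0$, then $N\succ0$.*

*Proof.* Expanding the square gives $\Delta=\eta^2u^\top\mathcal D(X)u-2\eta\,u^\top HXw$. We have $w=P^{-1}u-(s-c)P^{-1}g$ and $Hu=(I+sH)g$. Hence
$$2u^\top HXw=u^\top\mathcal F_c(X)u-2(s-c)\,g^\top(I+sH)XP^{-1}g,$$
and symmetrizing the last term proves (6).

Let $R=2P-I\succ0$. Using $P-I=cH$,
$$RN+NR=4X+2(P-I)XP^{-1}+2P^{-1}X(P-I)=4X+2c\,\mathcal F_c(X).$$
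The unique solution of this Lyapunov equation is
$$N=\int_0^\infty e^{-yR}\big(4X+2c\,\mathcal F_c(X)\big)e^{-yR}\,dy .$$
Both positivity claims follow. ∎

For normalized SAM, substituting $s=\rho/G$ and $u=w+\rho\theta$ into (6) gives
$$\Delta=\eta\,u^\top\big[\eta\mathcal D(X)-\mathcal F_c(X)\big]u+\eta(\rho-cG)\,\theta^\top\big[GN+\rho\mathcal F_c(X)\big]\theta. \tag{7}$$
This also holds at $G=0$, where both sides equal $\eta^2\rho^2\theta^\top\mathcal D(X)\theta$.

**Lemma B.2 (Certificates).**

1. *A critical matrix exists. The kernel of any critical matrix is invariant under $H$ and every $H_i$.*
2. *If $\eta<\eta_c$, there is $X\succ0$ with $\mathcal F_c(X)-\eta\mathcal D(X)=I$.*

*Proof.* Write $X=P^{1/2}YP^{1/2}$, and put $X^\sharp=P^{1/2}|Y|P^{1/2}\succeq0$ and $\tilde H=P^{1/2}\hat HP^{1/2}$. In an eigenbasis of $Y$, with eigenvalues $y_j$,
$$\langle X,\mathcal F_c(X)\rangle=2\operatorname{Tr}(HPY^2),\qquad \langle X,\mathcal D(X)\rangle=\mathbb E\sum_{j,k}y_jy_k\tilde H_{jk}^2,\qquad \operatorname{Tr}X=\operatorname{Tr}(PY).$$
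Passing from $X$ to $X^\sharp$ preserves the first quantity and does not decrease the other two.

*Part 1.* It follows that (4) has a PSD maximizer $X$. The self-adjoint operator $\mathcal F_c-\eta_c\mathcal D$ is PSD and its quadratic form vanishes at $X$, so it annihilates $X$.

If $X$ is critical and $Xz=0$, then
$$0=2z^\top PHXz=(Pz)^\top\mathcal F_c(X)Pz=\eta_c\,\mathbb E\|X^{1/2}\hat HPz\|^2 .$$
Thus $\ker X$ is invariant under every value of $\hat HP$, and hence under the mean $HP$. The map $x\mapsto x(1+cx)$ is injective on $(0,\infty)$, so $H$ and $P^{-1}$ are polynomials in $HP$. Therefore $\ker X$ is invariant under $H$ and under every value of $\hat H$. These values include each $H_i/B$.

*Part 2.* The operator $\mathcal F_c-\eta\mathcal D$ is positive definite. The equation therefore has a unique solution $X$, which is the unique minimizer of $\langle X,(\mathcal F_c-\eta\mathcal D)X\rangle-2\operatorname{Tr}X$. Since $X^\sharp$ does at least as well, $X=X^\sharp\succeq0$. It follows that $\mathcal F_c(X)\succeq I$. If $Xz=0$, then $(Pz)^\top\mathcal F_c(X)Pz=0$, which forces $z=0$. ∎

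**Lemma B.3 (Basic bounds).** *For symmetric $X$ and $0\preceq M\preceq bI$,*
$$\operatorname{Tr}(XMXM)\le b(1+c\lambda)\operatorname{Tr}(XMXP^{-1}). \tag{8}$$
*Consequently,*
$$\tau_c\ge\frac{2}{1+\kappa L/(n\lambda)}. \tag{9}$$
*If all ranks are at most $r$, then*
$$\frac1\sigma\le\frac{L}{n\lambda}\le\min\Big\{1,\frac{nr}{\sigma^2}\Big\}. \tag{10}$$

*Proof.* Inequality (8) follows from $XMX\succeq0$ and $M\preceq b(1+c\lambda)P^{-1}$. Applying it to $H$ and to each $H_i$ gives
$$\langle X,\mathcal D(X)\rangle\le\tfrac12(1+c\lambda)(\lambda+\kappa L/n)\,\langle X,\mathcal F_c(X)\rangle,$$
which is (9).

Let $e$ be a unit top eigenvector of $H$, and put $y_i=\|H_i^{1/2}e\|$. Then $\|y\|^2=n\lambda$. Since $S_{ij}=\|H_i^{1/2}H_j^{1/2}\|_F$,
$$n^2\lambda^2=\sum_{i,j}e^\top H_iH_je\le y^\top Sy\le\sigma L\,n\lambda .$$
This is the lower bound in (10). Next, $H_i\preceq nH$ gives $L\le n\lambda$. Finally, Cauchy–Schwarz gives
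$$\sigma L\le\max_i\sum_jS_{ij}\le\max_i n\sqrt{\operatorname{Tr}(H_iH)}\le n\sqrt{rL\lambda}.\qquad∎$$

**The scalar family.** For $\sigma\in[1,n]$, work in dimension one. Take $\lfloor\sigma\rfloor$ Hessians equal to $L=n\lambda/\sigma$. If $\sigma$ is not an integer, take one more equal to $(\sigma-\lfloor\sigma\rfloor)L$. Set the rest to zero. Then $\lambda_{\max}(S)=\sum_iH_i=\sigma L$, so the coherence is $\sigma$. Also $\sigma L^2/2\le\sum_iH_i^2\le\sigma L^2$, so (4) gives
$$\frac{2}{1+\kappa/\sigma}\le\tau_c\le\frac{2}{1+\kappa/(2\sigma)}. \tag{11}$$

### B.2 Proof for Theorem 3.1

*Divergence.* Take a critical matrix with $\|X\|=1$, and let $\xi$ be its smallest positive eigenvalue. Let $\Pi$ be the orthogonal projector onto its range. By Lemma B.2, $\Pi$ commutes with $H$.

Since $\mathcal F_c(X)=\eta_c\mathcal D(X)\succeq0$, the last term of (6) is nonnegative for $s=\rho/\alpha_t\ge c$. Hence $\Delta\ge\eta(\eta-\eta_c)V(Hu)$. Moreover,
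$$V(Hu)\ge\xi\,\|H(I+sH)\Pi w\|^2\ge\xi\lambda_{\min}(H)^2\,V(w).$$
Thus $\mathbb E_tV(w_{t+1})\ge(1+\delta)V(w_t)$ with $\delta=\eta(\eta-\eta_c)\xi\lambda_{\min}(H)^2$. Iterating and using $V(w)\le\|w\|^2$ proves part 1.

*Convergence.* Let $\eta<\eta_c$ and take $X\succ0$ from Lemma B.2(2). Then $\mathcal F_c(X)\succeq0$, so the last term of (6) is nonpositive for $0\le s\le c$. Therefore
$$\Delta\le-\eta\|u\|^2\le-\eta\|w\|^2\le-\frac{\eta}{\|X\|}V(w). \tag{12}$$
The claim follows with $\delta=\min\{1/2,\eta/\|X\|\}$ and $C=\|X\|\,\|X^{-1}\|$.

*The case $\eta=\eta_c$.* The $H_i$ are symmetric, so the space is an orthogonal sum of invariant subspaces on which the family is irreducible. Each component of $w_t$ follows (2) with the same normalizers. By (4), each block has threshold at least $\eta_c$.

If a block's threshold is larger, the previous paragraph applies to it. If it is equal, the block has a positive definite critical matrix, and (6) gives $\Delta\le0$ for $s\le c$. Summing the resulting bounds over the blocks finishes the proof. ∎

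### B.3 Proof for Theorem 3.2

*Part 1.* If $\eta>\eta_0$, use the divergence argument of Appendix B.2 with $c=0$. It gives $\mathbb E_tV(w_{t+1})\ge(1+\delta)V(w_t)$ when $w_t\ne0$, and this inequality is trivial when $w_t=0$. Exponential growth follows for $w_0\notin\ker X$.

If $\eta=\eta_0$ and the family is irreducible, take a critical $X\succ0$ at $c=0$. Then (7) gives $\Delta\ge\eta^2\rho^2\lambda_{\min}(HXH)>0$ at every step.

Now let $\eta<\eta_0$. Let $Y\succ0$ be the matrix of Lemma B.2(2) at $c=0$, and write $\|w\|_Y^2=w^\top Yw$. By (12) with $s=0$,
$$\mathbb E\|(I-\eta\hat H)w\|_Y^2\le(1-\delta)\|w\|_Y^2 .$$
There are finitely many batches, so $\|(I-\eta\hat H)w\|_Y\le A\|w\|_Y$ surely for some $A\ge1$. Choose $q\in(1,2]$ close enough to $1$ that $\gamma:=\big(A^{2q-2}(1-\delta)\big)^{1/(2q)}<1$. The term $\eta\rho\hat H_t\theta_t$ in (1) has $Y$-norm at most a constant $A'$. Minkowski's inequality gives
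$$\big(\mathbb E\|w_{t+1}\|_Y^{2q}\big)^{1/(2q)}\le\gamma\big(\mathbb E\|w_t\|_Y^{2q}\big)^{1/(2q)}+A'.$$
Consequently,
$$\sup_t\mathbb E\|w_t\|^{2q}<\infty. \tag{13}$$

*Part 2.* Here $\eta=\eta_c$, so the first term of (7) vanishes. Since $\rho-cG_t=c(\alpha_*-G_t)$, we obtain (5). Lemma B.1 gives $\omega_t\ge0$.

*Part 3.* If $X\succ0$, both $N$ and $\mathcal F_c(X)$ are positive definite. This gives the two-sided bound on $\omega_t/(G_t+\rho\lambda)$. In particular, $\omega_t$ is bounded below by a positive constant.

Let $\zeta_t=V(w_{t+1})-\mathbb E_tV(w_{t+1})$. Summing (5),
$$\sum_{t<T}\omega_t(\alpha_*-G_t)=V(w_T)-V(w_0)-\sum_{t<T}\zeta_t . \tag{14}$$
By (13), $\sum_{T\ge1}\mathbb E\,(V(w_T)/T)^q<\infty$, so $V(w_T)/T\to0$ almost surely.

We use Chow's strong law (Hall and Heyde, 1980, Theorem 2.18): if martingale differences satisfy $\sum_{t\ge1}t^{-q}\mathbb E|\zeta_t|^q<\infty$ for some $q\in[1,2]$, then $T^{-1}\sum_{t<T}\zeta_t\to0$ almost surely. Its hypothesis holds by (13). Thus (14) is $o(T)$ almost surely. Dividing by $\sum_{t<T}\omega_t$, which grows at least linearly, proves the claim. ∎

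### B.4 Proof for Theorem 3.3

Replacing $(H_i,c)$ by $(H_i/\lambda,c\lambda)$ preserves $\tau_c$, $\sigma$ and $m$, so assume $\lambda=1$. Work in an eigenbasis of $H$, with eigenvalues $x_j\in(0,1]$. Put
$$p_j=\frac{1+cx_j}{1+c},\qquad D_{jk}=\frac{x_j}{p_k}+\frac{x_k}{p_j},\qquad W(X)=\sum_{j,k}D_{jk}X_{jk}^2 .$$
Then $W(X)=(1+c)\langle X,\mathcal F_c(X)\rangle$, so $1/\tau_c=\max_X\langle X,\mathcal D(X)\rangle/W(X)$. For a unit vector $v$, Cauchy–Schwarz gives
$$\mathcal E(v):=\sum_{j,k}\frac{v_j^2v_k^2}{D_{jk}}=\max_{X\neq0}\frac{(v^\top Xv)^2}{W(X)}, \tag{15}$$
with equality at $X_{jk}=v_jv_k/D_{jk}$.

**Upper bound.** Taking $X=ee^\top$ for a unit top eigenvector $e$ of $H$ gives $\tau_c\le2$.

Choose $i$ and a unit vector $v$ with $H_iv=Lv$. Since $H_i\succeq Lvv^\top$, we have $\operatorname{Tr}(XH_iXH_i)\ge L^2(v^\top Xv)^2$. All other terms of $\langle X,\mathcal D(X)\rangle$ are nonnegative. By (10) and (15),
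$$\frac1{\tau_c}\ge\frac{\kappa}{\sigma^2}\,\mathcal E(v). \tag{16}$$
Also, $nH\succeq Lvv^\top$ implies $v^\top H^{-1}v\le n/L\le\sigma$.

Let $z_j=-\ln p_j$, and let $\mu=\sum_jv_j^2\delta_{z_j}$, a probability measure. Since $\max\{x_j,1/(1+c)\}\le p_j\le1$,
$$z_j\ge0,\qquad \int e^z\,d\mu(z)\le m,\qquad D_{jk}\le2\cosh(z_j-z_k).$$
For finite signed measures define $[\mu,\nu]=\iint\operatorname{sech}(z-y)\,d\mu(z)\,d\nu(y)$. This form is PSD because $\operatorname{sech}$ has a positive Fourier transform. We have $\mathcal E(v)\ge\frac12[\mu,\mu]$.

Fix $a\ge2$, and let $\nu$ be Lebesgue measure on $[-a,\,a+\ln m]$. From $\int_{\mathbb R}\operatorname{sech}=\pi$ we get $[\nu,\nu]\le\pi(\ln m+2a)$. From $\operatorname{sech}y\le2e^{-y}$, valid for all real $y$, we get
$$[\mu,\nu]\ge\int\Big(\pi-2e^{-a-z}-\frac{2e^{z-a}}{m}\Big)d\mu(z)\ge\pi-4e^{-a}.$$
Cauchy–Schwarz for this form now yields
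$$\mathcal E(v)\ge\frac{(\pi-4e^{-a})^2}{2\pi(\ln m+2a)}. \tag{17}$$
At $a=2$ the numerator exceeds $2\pi$, so $\mathcal E(v)\ge1/(4+\ln m)$. With (16), this proves $\tau_c\le\overline\tau$.

If the Hessians commute, choose $v$ to be a common eigenvector. Then $\mu$ is a point mass and $\mathcal E(v)\ge1/2$. This completes part 1.

We also record the comparison with (3). With $y=v^\top Hv$, the test matrix $X=vv^\top$ in (4) gives
$$\eta_c\big(1+c\lambda_{\min}(H)\big)\le\frac{2y}{y^2+\kappa/\sigma^2}\le\frac{\sigma}{\sqrt\kappa}.$$

**Construction.** Fix $h>0$ and $K\in[1,m]$. Set
$$d=1+\Big\lfloor\frac{\ln(m/K)}{h}\Big\rfloor,\qquad x_j=e^{-jh}\ \ (0\le j<d),\qquad \beta=\frac1{1-e^{-h}},$$
and suppose that
$$n\ge2\max\{d+1,\ \beta\sigma\}. \tag{18}$$
Let $H=\operatorname{diag}(x_j)$ and $v=d^{-1/2}(1,\dots,1)^\top$. Then $\operatorname{Tr}H\le\beta$ and $x_j\ge K/m$. Hence $v^\top H^{-1}v\le\sigma$, so $H-vv^\top/\sigma$ is PSD. Write
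$$H-vv^\top/\sigma=\sum_l\gamma_lf_lf_l^\top,$$
with $\gamma_l>0$ and orthonormal $f_l$, choosing signs so that $f_l^\top v\ge0$.

Take $H_1=(n/\sigma)vv^\top$. For each $l$, add $n_l=\lceil n\gamma_l/(2\beta)\rceil$ copies of $(n\gamma_l/n_l)f_lf_l^\top$. By (18), this uses at most $1+n/2+d\le n$ examples. Set the remaining Hessians to zero.

The mean of this family is $H$. Every $H_i$ with $i\ge2$ has norm at most $2\beta\le n/\sigma$, so $L=n/\sigma$. By the choice of signs, $H_i=a_ia_i^\top$ with all $a_i^\top a_j\ge0$. Thus $S$ is the Gram matrix of the $a_i$, and $\lambda_{\max}(S)=n\lambda_{\max}(H)=n$. The coherence is exactly $\sigma$.

Apply (8) to $H$ and to each $H_i$ with $i\ge2$, and apply (15) to $H_1$. Since $\sum_{i\ge2}H_i\preceq nH$,
$$\frac1{\tau_c}\le\frac12+\frac{\kappa\beta}{n}+\frac{\kappa}{\sigma^2}\mathcal E(v).$$
Now $p_j\le x_j+1/m\le(1+1/K)x_j$, so $D_{jk}\ge2\cosh((j-k)h)/(1+1/K)$. Using $\sum_{l\in\mathbb Z}\operatorname{sech}(lh)\le1+\pi/h$ and $\kappa<n$, we conclude that
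$$\frac1{\tau_c}\le\frac12+\beta+\frac{\kappa}{\sigma^2}\cdot\frac{(1+1/K)(1+\pi/h)}{2d}. \tag{19}$$

**Part 2.** If $\sigma>n/4$, the scalar family has $\tau_c\ge2/5\ge\overline\tau/5$ by (11). Otherwise take $h=K=1$. Then $\beta<1.6$ and $d\le1+\ln\sigma\le\sigma$, so (18) holds. Since $4+\ln m\le5d$, inequality (19) gives
$$\frac1{\tau_c}\le2.1+\frac{5(1+\pi)\kappa}{\sigma^2(4+\ln m)}\le\frac{25}{\overline\tau}.$$

**Part 3.** The upper bound follows from (16) and (17) with $a=\sqrt{\ln m}$.

For the lower bound, fix $h$ and $K$. We have $n/\sigma^2\ge\kappa/\sigma^2\to\infty$ and $d=O(\ln\sigma)$, so (18) eventually holds. The first two terms of (19) are negligible compared with $\kappa/(\sigma^2\ln m)$. Since $dh\ge\ln(m/K)$,
$$\frac1{\tau_c}\le\Big(\frac{(1+1/K)(\pi+h)}{2}+o(1)\Big)\frac{\kappa}{\sigma^2\ln m}.$$
Letting $h\to0$ and $K\to\infty$ finishes the proof. ∎

### B.5 Proof for Theorem 3.4

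*Part 1.* Combine (9) and (10).

*Part 2.* Put $\Lambda=\lambda+\kappa L/n$ and $b=\eta\Lambda$. By (10), the hypothesis implies $b(1+\rho\lambda/\alpha)\le2$. Hence $b<2$ and $\alpha\ge b\rho\lambda/(2-b)$.

From $H_i^2\preceq LH_i$ we get $\mathcal D(I)\preceq\Lambda H$, a standard bound for SGD (see Ma et al., 2018). Let $u=w_t+\rho\theta_t$ and $y=w_t^\top Hw_t\ge G_t^2/\lambda$. Then $w_t^\top Hu=y+\rho G_t$ and $u^\top Hu\le y+2\rho G_t+\rho^2\lambda$. Therefore
$$\begin{aligned}\frac{\mathbb E_t\|w_{t+1}\|^2-\|w_t\|^2}{\eta}&\le-2\rho G_t-\frac{2-b}{\lambda}G_t^2+2b\rho G_t+b\rho^2\lambda\\&\le-2\rho G_t+\frac{2b\rho^2\lambda}{2-b}\ \le\ 2\rho(\alpha-G_t).\end{aligned}$$
The second step maximizes the sum of the two middle terms over $G_t$. Taking expectations and summing over $t<T$ proves the claim.

*Part 3.* First let $r=1$, and put $k=\lceil4\sigma^2/n\rceil\le5\max\{1,\sigma^2/n\}$. It suffices to find a family of coherence $\sigma$ for which the test matrix $X=I$ in (4) gives
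$$\tau_c\le\frac{2}{1+\kappa/(4k)}, \tag{20}$$
because the right side is at most $20\,\underline\tau$. If $\sigma\le2k$, the scalar family does so by (11).

Suppose $\sigma>2k$. Let $d$ be the largest power of two with $2kd\le n$, so that $kd>n/4$. For $O\in SO(d)$, take $k$ copies of the projector onto each column of $I_d$ and $k$ copies of the projector onto each column of $O$. Pad the family with zeros.

Then $H=(2k/n)I$ and $\sum_iH_i^2=2kI$. The matrix $X=I$ gives $\tau_c\le2/(1+\kappa/(2k))$ for every $O$ and $c$. This bound is unchanged when we rescale to the required $\lambda$.

The coherence is continuous in $O$ and equals $2k<\sigma$ at $O=I$. Now take $O$ to be a normalized Hadamard matrix, with one column negated if needed to make the determinant $1$. Every nonzero row of $S/L$ then sums to $k(1+\sqrt d)$, so this is the coherence. It exceeds $\sigma$, because $k^2d>kn/4\ge\sigma^2$. Since $SO(d)$ is connected, some $O$ gives coherence exactly $\sigma$.

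For general $r$, apply the construction with coherence $\sigma/\sqrt r$ and replace each $H_i$ by $H_i\otimes I_r$. This multiplies the coherence by $\sqrt r$, gives ranks at most $r$, and leaves the quotient (4) at $X=I$ unchanged. ∎
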